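# Cubic Networks Have No Spurious Valleys at the Optimal Order of Width, but Higher-Degree Networks Do

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer network with $n$ inputs and a polynomial activation of degree $k$ reaches its full expressive power at width $\Theta(n^{k-1})$. The known guarantee against spurious valleys requires width $\Theta(n^k)$. Venturi, Bandeira and Bruna closed this gap for the activations $z$ and $z^2$, and conjectured that a constant multiple of the expressive width always suffices. We settle the conjecture. For the activation $z^3$, we show that all sublevel sets are connected at width $O(n^2)$, for *arbitrary convex losses* and *arbitrary data*. For every polynomial activation of degree $k\ge4$, we show that spurious valleys persist up to width $\binom nk$, even with Gaussian inputs and noiseless labels. The conjecture is therefore false in general, and it holds for $z^k$ exactly when $k\le3$. Both proofs treat the network as a sum of branches and study a dual certificate shared by all of them.

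## 1 Introduction

Over-parametrization is a standard explanation for the trainability of neural networks. This paper asks how much of it is needed to remove *spurious valleys*. A spurious valley is a path-connected component of a sublevel set of the loss whose infimum exceeds the global infimum. No continuous descent method can leave one.

Venturi, Bandeira and Bruna [14] introduced two widths for this question. The *upper intrinsic dimension* $\dim^*$ is the dimension of the linear span of all neurons. The *lower intrinsic dimension* $\dim_*$ is the least width at which the network represents every function in this span. For a polynomial activation of fixed degree $k$, they have orders $n^k$ and $n^{k-1}$.

Those authors proved that width $\dim^*$ excludes spurious valleys. They showed that width $O(\dim_*)$ is enough for linear and quadratic networks with square loss, and conjectured the same for all sufficiently regular activations with finite $\dim_*$. Informally, the conjecture says that the landscape is governed by the number of parameters rather than the number of neurons.

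Our starting point is the analysis of multi-branch networks by Zhang, Shao and Salakhutdinov [16]. They write the attainable values of a network as a Minkowski average over branches. The Shapley–Folkman lemma then confines the non-convexity to a few branches, as many as there are quantities coupling them. Applied to the outputs of polynomial neurons, this count gives $\dim^*$. We apply it to their *derivatives*, which have one degree less, and determine when this saving can be realized.

**Our Contributions.** We decide the conjecture for every monomial activation and for every polynomial activation of degree at least four.

First, we prove it for $z^3$ (Theorem 1). Width $14\dim_*$ makes every sublevel set of every convex loss path-connected. The sufficient width drops from about $n^3/6$ to at most $(11/6+o(1))n^2$, which is the optimal order for this conclusion.

Second, we disprove it in every degree $k\ge4$ (Theorem 2). Spurious valleys occur at all widths from $\dim_*$ to $(1-O_k(1/n))\dim^*$. Thus the bound $\dim^*$ is asymptotically sharp, including its leading constant.

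**Notation.** We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $[P]=\{1,\dots,P\}$. For $S\succ0$, let $|y|_S=(y^\top S^{-1}y)^{1/2}$. A symmetric tensor $R$ of order three is identified with a trilinear form, so that $\langle R,y^{\otimes3}\rangle=R(y,y,y)$.

## 2 Connected Sublevel Sets of Cubic Networks

We begin with the positive result.

**Network Setup.** A network of width $p$ with activation $\sigma$ computes
$$
f_\theta(x)=\sum_{j=1}^p a_j\,\sigma(w_j^\top x),\qquad \theta=(a_j,w_j)_{j\le p}\in(\mathbb R\times\mathbb R^n)^p .
$$
Let $\mathcal F$ be the span of the functions $x\mapsto\sigma(w^\top x)$. Then $\dim^*=\dim\mathcal F$, and $\dim_*$ is the least $p$ for which $\theta\mapsto f_\theta$ maps onto $\mathcal F$. We consider losses $L(\theta)=\mathcal L(f_\theta)$ with $\mathcal L:\mathcal F\to\mathbb R$ convex. This covers both empirical and population risks.

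For $\sigma(z)=z^k$ with $k\ge3$, we have $\dim^*=\binom{n+k-1}{k}$ and
$$
\frac{\dim^*}{n}\le\dim_*\le2\left\lceil\frac{\dim^*}{n}\right\rceil+2. \tag{1}
$$
The lower bound is a parameter count. For the upper bound, the generic complex Waring rank is at most $\lceil\dim^*/n\rceil+1$ by the Alexander–Hirschowitz theorem [1]. The maximal real rank is at most twice the generic complex rank [3].

**Theorem 1.** *Let $\sigma(z)=z^3$, and suppose that*
$$
p\ge s(n)+\dim_*,\qquad\text{where}\quad s(n):=3\binom{n+2}{2}+2n+2 .
$$
*This holds in particular if $p\ge14\dim_*$. Then any two parameters $\theta,\theta'$ are joined by a continuous path along which the network function moves monotonically on the segment from $f_\theta$ to $f_{\theta'}$.*

*Consequently, for every convex $\mathcal L$, all sublevel sets of $L$ are path-connected and $L$ has no spurious valley. Every global minimizer can be reached from every initial point by a path on which $L$ does not increase.*

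The theorem makes no genericity assumption on the data, the target or the initial point.

Its width is optimal up to the constant. If $p<\dim_*$, the representable functions form a symmetric cone that spans $\mathcal F$ but differs from it. This cone is not convex, so some segment between two representable functions contains a function that is not representable. If $\mathcal L$ is the distance to this segment, the set $\{L\le0\}$ is disconnected.

**Implications for Tensor Decomposition.** Take $f_\theta=f_{\theta'}$ and put $v_j=a_j^{1/3}w_j$. It follows that for every real symmetric tensor $T$ of order three, the space of decompositions $\{(v_j)_{j\le p}:\sum_jv_j^{\otimes3}=T\}$ is path-connected once $p\ge14\dim_*$.

**Related Works.** Freeman and Bruna [8] and Nguyen [11] studied the connectivity of sublevel sets. For quadratic activations, benign landscapes at width $O(n)$ were established in [7, 13, 14], using the matrix structure of the problem. Kileel, Trager and Bruna [9] studied the widths at which polynomial networks fill their function space. Wang et al. [15] analyzed a modified gradient method for over-parametrized decomposition of low-rank tensors. To our knowledge, the best previous width excluding spurious valleys of cubic networks for arbitrary data was $\binom{n+2}3$, from [14].

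## 3 Spurious Valleys in Degree Four and Higher

We next show that the saving of a factor $n$ stops at degree three.

**Network Setup.** Let $\sigma$ be a polynomial of degree $k\ge4$. Let the input $X\in\mathbb R^n$ have finite moments of order $2k$, and suppose that no nonzero polynomial of degree at most $k$ vanishes at $X$ almost surely. A standard Gaussian input qualifies. For a target $f^*\in\mathcal F$, consider
$$
L(\theta)=\mathbb E\big(f_\theta(X)-f^*(X)\big)^2. \tag{2}
$$
Every such target is a teacher network of width $\dim_*$.

By the Vandermonde determinant, each monomial occurring in $\sigma$ is a linear combination of $\sigma(z),\dots,\sigma((k+1)z)$. Together with (1) and the diagonalization of quadratic forms, this gives $\dim_*=O_k(n^{k-1})$. Also $\dim^*\le\binom{n+k}{k}$.

**Theorem 2.** *In this setting, suppose that $\dim_*\le p\le\binom nk$. Then there is a nonempty open set of targets $f^*\in\mathcal F$ for which the loss (2) has minimum zero and has a spurious valley with nonempty interior.*

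For fixed $k$, we have $\binom nk/\dim_*=\Omega_k(n)$. Hence the conjecture fails even if its constant may depend on the activation. For example, take $n=100$ and $\sigma(z)=z^4$. Fewer than $90{,}000$ neurons represent every target, yet spurious valleys occur with $3{,}921{,}225$ neurons.

**Related Works.** The valleys constructed in [14] occur below the width $\dim_*$, where the network is not yet fully expressive. Our certificate is a sum of squares vanishing on a grid. This device comes from lower bounds for quadrature rules and Carathéodory numbers, due to Riener and Schweighofer [12] and di Dio and Kummer [6]. Their bounds concern positive weights. A network has signed weights and much shorter representations, but the same polynomial prevents a descent path from reaching them.

## 4 Our Techniques and Proof Sketches

Theorem 1 uses techniques (a)–(c), and Theorem 2 uses technique (d). Complete proofs are in the appendices.

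**(a) Second-Order Shapley–Folkman Argument.** The Shapley–Folkman lemma rests on a linear dependency among the branches. We use a dependency $\lambda$ among the quadratic features of the neurons, which exists once there are more than $\binom{n+2}2$ of them. For any vector $y$, the move $w_j\mapsto w_j+\varepsilon\lambda_jy$ leaves $\sum_jw_j^{\otimes3}$ unchanged to first order.

Against a dual variable $R$, the second-order effect of this move is $3R(z,y,y)$, where $z=\sum_j\lambda_j^2w_j$. If $y$ is itself a neuron, this is also the first-order effect of translating that neuron by $z$. Second-order optimality can therefore be tested against first-order optimality. This coincidence is special to degree three.

**(b) Covariance Barrier.** Summing over all neurons $y$ produces a common translation of the whole network. We build a barrier from centered covariance matrices, which such a translation does not change. At any second-order stationary point of the Lagrangian, every large subset of neurons must then span the space robustly. This bounds $R$ by a constant that depends only on the dimension and the number of neurons.

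**(c) Removal of a Branch.** We charge one neuron a price larger than this bound and penalize changes in the network function. At the optimum, that neuron is switched off. Performing the minimization near one connected component of a fiber yields a function-preserving path. Repeating the step frees enough neurons to interpolate to any target.

**(d) Dual Certificate.** In degree at least four, a dual variable can have exponentially many isolated local minima of value zero on an affine chart. We place one neuron at each of $p$ such points, chosen to have independent outputs. Turning a neuron raises the linear part of the loss, and changing its amplitude raises the quadratic part. No branch can be freed.

## 5 Conclusions

For the activation $z^k$, a constant multiple of the expressive width removes all spurious valleys if and only if $k\le3$. The cases $k\le2$ are due to [14]. From degree four on, a guarantee for all targets needs almost one neuron per dimension of the function space.

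Our positive result is an existence statement about paths, and it does not assert that gradient descent follows them. It also does not cover cubic activations with lower-order terms.

## References

[1] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 1995.

[2] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, 1999.

[3] G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.*, 2015.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] M.-F. Bru. Wishart processes. *J. Theoret. Probab.*, 1991.

[6] P. J. di Dio and M. Kummer. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *Math. Ann.*, 2021.

[7] S. S. Du and J. D. Lee. On the power of over-parametrization in neural networks with quadratic activation. *ICML*, 2018.

[8] C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

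[9] J. Kileel, M. Trager and J. Bruna. On the expressive power of deep polynomial neural networks. *NeurIPS*, 2019.

[10] E. J. McShane. The Lagrange multiplier rule. *Amer. Math. Monthly*, 1973.

[11] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

[12] C. Riener and M. Schweighofer. Optimization approaches to quadrature: new characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions. *J. Complexity*, 2018.

[13] M. Soltanolkotabi, A. Javanmard and J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inform. Theory*, 2019.

[14] L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

[15] X. Wang, C. Wu, J. D. Lee, T. Ma and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. *NeurIPS*, 2020.

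[16] H. Zhang, J. Shao and R. Salakhutdinov. Deep neural networks with multi-branch architectures are less non-convex. arXiv:1806.01845, 2018.

## Appendix A. Proof of Theorem 1: Connected Sublevel Sets of Cubic Networks

Put
$$
r=\binom{n+2}2,\qquad q=r+2n+2,
$$
and fix an integer $P\ge q+2r=s(n)$. Define the constants
$$
\kappa=n\binom Pq+1,\qquad c=5\kappa P^{3/2},\qquad \eta=\frac1{2c}.
$$

Let $W\in\mathbb R^{P\times n}$ have rows $w_1^\top,\dots,w_P^\top$, and write
$$
\Phi(W)=\sum_{j=1}^Pw_j^{\otimes3},\qquad S=W^\top W .
$$
For $I\subseteq[P]$, let $J_I$ be the orthogonal projection of $\mathbb R^P$ onto the vectors that are supported on $I$ and have coordinate sum zero. Set
$$
C_I=W^\top J_IW,\qquad A_I=C_I+\eta S,\qquad A=A_{[P]}.
$$
Thus $C_I$ is the unnormalized centered covariance of the neurons in $I$, and $\eta S\preceq A_I\preceq2S$.

On the open set $\mathcal U=\{W:S\succ0\}$, define the smooth barrier
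$$
\Psi(W)=-\sum_{|I|=q}\log\det A_I+\operatorname{tr}A^{-1}+\kappa\log\operatorname{tr}S .
$$
Since $\det A_I\le(2\operatorname{tr}S)^n$, we have
$$
\Psi\ge\tfrac12\operatorname{tr}S^{-1}+\log\operatorname{tr}S-\kappa\log2 .
$$
Also $\operatorname{tr}S\ge1/\operatorname{tr}S^{-1}$. Hence both $\operatorname{tr}S$ and $\operatorname{tr}S^{-1}$ are bounded on each sublevel set of $\Psi$, and these sets are compact subsets of $\mathcal U$.

The main step is a uniform bound on dual variables.

**Lemma 3.** *There is a constant $\Gamma=\Gamma(n,P)$ with the following property. Let $W\in\mathcal U$, and let $R$ be a symmetric tensor of order three. Suppose that the Lagrangian $\Psi-\langle R,\Phi\rangle$ has zero gradient at $W$, and that its Hessian at $W$ is positive semidefinite on $\ker D\Phi(W)$. Then $|R(y,y,y)|\le\Gamma|y|^3$ for all $y\in\mathbb R^n$.*

The proof occupies the next two parts.

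### Technique (a): Second-Order Shapley–Folkman Argument

Consider the space of dependencies
$$
E=\Big\{\lambda\in\mathbb R^P:\ \sum_j\lambda_jg(w_j)=0\ \text{ for all polynomials } g \text{ of degree at most }2\Big\}.
$$
It has codimension at most $r$, so it is nonzero. For a unit vector $\lambda\in E$, put
$$
z_\lambda=\sum_j\lambda_j^2w_j .
$$
For $y\in\mathbb R^n$, let $H(\lambda,y)$ be the coefficient of $\varepsilon^2$ in the Taylor expansion of $\Psi(W+\varepsilon\lambda y^\top)$.

Since $\sum_j\lambda_jw_jw_j^\top=0$, the direction $\lambda y^\top$ lies in $\ker D\Phi(W)$. The coefficient of $\varepsilon^2$ in $\langle R,\Phi(W+\varepsilon\lambda y^\top)\rangle$ is $3R(z_\lambda,y,y)$. The Hessian condition therefore gives
$$
3R(z_\lambda,y,y)\le H(\lambda,y). \tag{3}
$$

Let $D_z\Psi$ denote the derivative of $\Psi$ when all neurons are translated in the direction $z$. The gradient condition reads $\nabla_{w_l}\Psi=3R(w_l,w_l,\cdot)$. By the symmetry of $R$,
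$$
3\sum_{l=1}^PR(z_\lambda,w_l,w_l)=D_{z_\lambda}\Psi . \tag{4}
$$
Combining (3) and (4) eliminates $R$:
$$
D_{z_\lambda}\Psi\le\sum_{l=1}^PH(\lambda,w_l). \tag{5}
$$

### Technique (b): Covariance Barrier

*Step 1: the second variation.* Put $b_I=W^\top J_I\lambda$ and $\nu_I=\lambda^\top J_I\lambda\ge0$. We have $W^\top\lambda=0$ and $\sum_j\lambda_j=0$. So replacing $W$ by $W+\varepsilon\lambda y^\top$ has the effect
$$
\begin{aligned}
S&\mapsto S+\varepsilon^2yy^\top,\\
A&\mapsto A+\varepsilon^2(1+\eta)yy^\top,\\
A_I&\mapsto A_I+\varepsilon(b_Iy^\top+yb_I^\top)+\varepsilon^2(\nu_I+\eta)yy^\top .
\end{aligned}
$$
The coefficient of $\varepsilon^2$ in $-\log\det A_I$ is
$$
-(\nu_I+\eta)\,y^\top A_I^{-1}y+(b_I^\top A_I^{-1}y)^2+(b_I^\top A_I^{-1}b_I)(y^\top A_I^{-1}y).
$$
By the Cauchy–Schwarz inequality,
$$
H(\lambda,y)\le-\sum_{|I|=q}\big(\nu_I-2b_I^\top A_I^{-1}b_I\big)\,y^\top A_I^{-1}y-y^\top A^{-2}y+\kappa\frac{|y|^2}{\operatorname{tr}S}. \tag{6}
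$$

*Step 2: the translation.* A common translation fixes every $C_I$. The derivative of $S$ in the direction $z=z_\lambda$ is $S'=mz^\top+zm^\top$, where $m=\sum_jw_j$.

Since $WS^{-1}W^\top$ is an orthogonal projection, $|w_j|_S\le1$ and $|m|_S\le\sqrt P$. As $z$ is a convex combination of the $w_j$, also $|z|_S\le1$. Hence
$$
-2\sqrt P\,S\preceq S'\preceq2\sqrt P\,S.
$$
Using $\eta\operatorname{tr}(A_I^{-1}S)\le n$ and $2\sqrt P\eta\le\frac12$, we obtain
$$
\begin{aligned}
|D_{z_\lambda}\Psi|&\le2\sqrt P\Big(n\binom Pq+\eta\operatorname{tr}(A^{-2}S)+\kappa\Big)\\
&\le4\kappa\sqrt P+\tfrac12\operatorname{tr}(A^{-2}S).
\end{aligned} \tag{7}
$$

*Step 3: all large subsets of neurons span robustly.* Insert (6) and (7) into (5), and use $\sum_lw_lw_l^\top=S$. For every unit $\lambda\in E$, this gives
$$
\sum_{|I|=q}\big(\nu_I-2b_I^\top A_I^{-1}b_I\big)\operatorname{tr}(A_I^{-1}S)+\tfrac12\operatorname{tr}(A^{-2}S)\le5\kappa\sqrt P. \tag{8}
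$$
Let $\lambda$ run through an orthonormal basis of $E$, and let $\Pi$ be the orthogonal projection onto $E$. For $|I|=q$,
$$
\sum_\lambda\nu_I=\operatorname{tr}(\Pi J_I)\ge q-1-r=2n+1,
$$
and
$$
\sum_\lambda b_Ib_I^\top=W^\top J_I\Pi J_IW\preceq C_I\preceq A_I .
$$
The second relation gives $\sum_\lambda b_I^\top A_I^{-1}b_I\le n$. We now sum (8) over the basis, which has between $1$ and $P$ elements:
$$
\sum_{|I|=q}\operatorname{tr}(A_I^{-1}S)+\tfrac12\operatorname{tr}(A^{-2}S)\le c. \tag{9}
$$

In particular, $S\preceq cA_I=cC_I+S/2$ whenever $|I|=q$. Moreover, $A\preceq2S$ implies $A^{-1}SA^{-1}\succeq A^{-1}/2\succeq S^{-1}/4$. Therefore
$$
C_I\succeq\eta S\quad\text{for all }|I|=q,\qquad\text{and}\qquad\operatorname{tr}S^{-1}\le8c. \tag{10}
$$

*Step 4: $R$ is bounded along each $z_\lambda$.* For any unit $\lambda\in E$, we have $b_Ib_I^\top\preceq C_I$, so $b_I^\top A_I^{-1}b_I\le1$. Also $yy^\top\preceq|y|_S^2S$. Hence (6) and (9) give
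$$
H(\lambda,y)\le(2c+\kappa)|y|_S^2\le3c|y|_S^2.
$$

Let $M$ be the matrix of the bilinear form $R(z_\lambda,\cdot,\cdot)$. By (3), every eigenvalue of $S^{1/2}MS^{1/2}$ is at most $c$. Its trace is $\sum_lR(z_\lambda,w_l,w_l)$, which is at least $-c$ by (4), (7) and (9). So all of its eigenvalues lie in $[-nc,c]$, and
$$
|R(z_\lambda,y,y)|\le nc\,|y|_S^2. \tag{11}
$$

*Step 5: the vectors $z_\lambda$ span robustly.* Let $t\in\mathbb R^n$ satisfy $t^\top St=1$, and put $t_j=t^\top w_j$. By (10), every set $I$ of size $q$ satisfies
$$
\sum_{j\in I}t_j^2\ge t^\top C_It\ge\eta.
$$
Hence at least $P-q+1\ge2r+1$ indices have $|t_j|\ge\sqrt{\eta/q}$. At least $r+1$ of these $t_j$ have the same sign. Since $E$ has codimension at most $r$, some unit $\lambda\in E$ is supported on those indices. For this $\lambda$,
$$
|t^\top z_\lambda|=\Big|\sum_j\lambda_j^2t_j\Big|\ge\sqrt{\eta/q}.
$$

By separation, the compact convex hull of $\{\pm z_\lambda:\lambda\in E,\ |\lambda|=1\}$ contains the $|\cdot|_S$-ball of radius $\sqrt{\eta/q}$. As $R$ is linear in its first argument, (10) and (11) yield
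$$
|R(y,y,y)|\le nc\sqrt{q/\eta}\;|y|_S^3\le nc\sqrt{q/\eta}\,(8c)^{3/2}|y|^3 .
$$
This proves Lemma 3. $\square$

The dimension count in Step 3 is analogous to the one that keeps a Wishart process nonsingular [5].

### Technique (c): Removal of a Branch

The fibers of $\Phi$ can be singular, so Lagrange multipliers need not exist on them. We avoid this difficulty with the classical penalty method [2, 10].

**Lemma 4.** *Given any $s(n)+1$ vectors $v_j\in\mathbb R^n$, there is a continuous deformation that keeps $\sum_jv_j^{\otimes3}$ constant and ends with one of the vectors equal to zero.*

*Proof.* Put $P=s(n)$. One of the vectors, call it $u$, lies in the span of the other $P$. We may assume that $u\ne0$. We work inside this span. Because $s$ is increasing, we may rename its dimension $n$ and still have $P\ge s(n)$. The other vectors then form a matrix $W^0\in\mathcal U$.

Let $T=u^{\otimes3}+\Phi(W^0)$, and define
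$$
\begin{aligned}
e(\tau,W)&=\tau u^{\otimes3}+\Phi(W)-T,\\
Z&=\{(\tau,W)\in[0,1]\times\mathbb R^{P\times n}:e(\tau,W)=0\}.
\end{aligned}
$$
The set $Z$ is closed and semialgebraic. It therefore has finitely many connected components, each closed and path-connected [4, Chapter 2]. Let $Z_0$ be the component containing $(1,W^0)$. It suffices to find a point of $Z_0$ with $\tau=0$, since we may use $\tau^{1/3}u$ as the distinguished vector along a path in $Z_0$.

Take $\Gamma$ from Lemma 3, fix $K>\Gamma|u|^3$, and put
$$
F(\tau,W)=K\tau+\Psi(W),\qquad F_0=F(1,W^0).
$$
The set $N=\{F\le F_0+1\}\subset[0,1]\times\mathcal U$ is compact. The sets $Z_0\cap N$ and $(Z\setminus Z_0)\cap N$ are compact and disjoint. For small $\delta>0$, the compact set
$$
B=\{\xi\in N:\operatorname{dist}(\xi,Z_0\cap N)\le\delta\}
$$
thus satisfies $B\cap Z=Z_0\cap N$.

For $\mu>0$, let $\xi_\mu=(\tau_\mu,W_\mu)$ minimize
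$$
F_\mu=F+\frac\mu2|e|^2
$$
over $B$. Comparison with $(1,W^0)$ gives $F_\mu(\xi_\mu)\le F_0$. Since $F$ is bounded below on $B$, we have $e(\xi_\mu)\to0$ as $\mu\to\infty$. So all limit points of $\xi_\mu$ lie in $Z_0\cap N$.

For large $\mu$, we therefore have $\operatorname{dist}(\xi_\mu,Z_0\cap N)<\delta$ and $F(\xi_\mu)\le F_0$. Hence $\xi_\mu$ is a local minimizer of $F_\mu$ on $[0,1]\times\mathcal U$.

Set $R=-\mu\,e(\xi_\mu)$. At $\xi_\mu$, the $W$-gradient of $F_\mu$ equals that of $\Psi-\langle R,\Phi\rangle$. Their $W$-Hessians differ by $\mu\,D\Phi^\top D\Phi$, which vanishes on $\ker D\Phi$. So Lemma 3 applies, and
$$
\partial_\tau F_\mu(\xi_\mu)=K-R(u,u,u)>0 .
$$
Local minimality forces $\tau_\mu=0$. Any limit point of $\xi_\mu$ is then a point of $Z_0$ with $\tau=0$. $\square$

*Proof of Theorem 1.* Write $\rho=\dim_*$. By (1), $\rho\ge r/3$. Since $2n+2\le4r/3$, we get $s(n)\le13\rho$. So $p\ge14\rho$ implies the stated condition.

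Call a neuron *idle* if $a_j=0$. The following operations are continuous and preserve the network function.

1. The vector $w_j$ of an idle neuron can be moved freely.
2. A neuron with $w_j=0$ can be made idle.
3. A neuron that is not idle can be rescaled so that $a_j=\pm1$. It then computes $(v_j^\top x)^3$ with $v_j=a_jw_j$.
4. A neuron can be transferred to an idle position, by copying its vector and then shifting its outer weight linearly.

By operations 2 and 3 and repeated use of Lemma 4, we deform $\theta$ at constant function until at most $s(n)$ neurons are not idle. At least $\rho$ neurons are now idle.

Fix a representation of $f_{\theta'}$ by $\rho$ neurons, and load its vectors into idle positions. Interpolate the outer weights linearly, so that the old weights go to zero and the new ones go to their prescribed values. The function is $(1-t)f_\theta+tf_{\theta'}$ for $t\in[0,1]$. At the end, only the fixed representation remains.

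The same procedure started from $\theta'$ keeps the function constant. It ends at the same representation, possibly in different positions. Since $p>\rho$, an idle position is always available, so operations 1 and 4 connect the two placements. Concatenating these paths gives the required path from $\theta$ to $\theta'$.

By convexity, $L\le\max\{L(\theta),L(\theta')\}$ along this path, so all sublevel sets are path-connected. If $\theta'$ is a global minimizer, then $\mathcal L$ is convex on the segment and minimal at its endpoint. It is therefore non-increasing along the path. $\square$

## Appendix B. Proof of Theorem 2: Spurious Valleys in Degree Four and Higher

Equip $\mathcal F$ with the inner product $\langle f,g\rangle=\mathbb E f(X)g(X)$ and the corresponding norm $\|\cdot\|$. Let $c_k\ne0$ be the leading coefficient of $\sigma$.

Consider the grid $\mathcal G=\{1\}\times\{-1,1\}^{n-1}$. The dimension of the span of the forms $(g^\top x)^k$, $g\in\mathcal G$, is the rank of the matrix $(g^\beta)_{g\in\mathcal G,\,|\beta|=k}$. Its columns include all multilinear monomials of degree at most $k$ in the last $n-1$ coordinates. These are linearly independent on $\{-1,1\}^{n-1}$. The rank is therefore at least
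$$
\binom{n-1}k+\binom{n-1}{k-1}=\binom nk\ge p.
$$
Choose $g_1,\dots,g_p\in\mathcal G$ such that the forms $(g_j^\top x)^k$ are linearly independent. Let $\theta_0=(1,g_j)_{j\le p}$ and $f_0=f_{\theta_0}$.

### Technique (d): Dual Certificate

Write $w^{(i)}$ for the $i$-th coordinate of $w$. For $\gamma>0$, define the form of degree $k$
$$
R(w)=\gamma\,(w^{(1)})^{k-4}\sum_{i=2}^n\big((w^{(i)})^2-(w^{(1)})^2\big)^2 .
$$
On the hyperplane $w^{(1)}=1$, it is nonnegative and vanishes exactly on $\mathcal G$.

The differential operator $R(\partial_x)/(k!\,c_k)$ is a nonzero linear functional on $\mathcal F$, and it sends $\sigma(w^\top x)$ to $R(w)$. Let $h\in\mathcal F$ represent this functional, and choose $\gamma$ so that $\|h\|=1$. Then
$$
\langle h,f_\theta\rangle=\sum_ja_jR(w_j),\qquad\langle h,f_0\rangle=0. \tag{12}
$$

Put $\alpha_j=a_j(w_j^{(1)})^k$. When $\alpha_j\neq0$, put $\zeta_j=w_j/w_j^{(1)}$. Define
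$$
\mathcal N=\Big\{\theta:\ |\alpha_j-1|\le\tfrac12\ \text{ and }\ |\zeta_j-g_j|\le\tfrac12\ \text{ for all }j\Big\}.
$$
This set is closed, and $\theta_0$ lies in its interior. At each boundary point, at least one of the defining inequalities is an equality.

The degree-$k$ part of $f_\theta-f_0$ is
$$
Q(\alpha,\zeta)=c_k\sum_j\big(\alpha_j(\zeta_j^\top x)^k-(g_j^\top x)^k\big).
$$
Let $|Q|$ be the Euclidean norm of its coefficients. Since $\mathcal F$ is finite-dimensional, there is $\omega>0$ with $\frac12\|f_\theta-f_0\|^2\ge\omega|Q|^2$. Define
$$
G(\alpha,\zeta)=\omega|Q(\alpha,\zeta)|^2+2\sum_j\alpha_jR(\zeta_j).
$$

The function $G$ is continuous and nonnegative on the compact set of $(\alpha,\zeta)$ allowed in $\mathcal N$. If $G=0$, then each $\zeta_j$ is a grid point within distance $\frac12$ of $g_j$, so $\zeta_j=g_j$. Linear independence then gives $\alpha_j=1$ for all $j$. By compactness, there is $\Delta\in(0,\frac1{16})$ such that $G\ge4\Delta$ whenever one of the defining inequalities is an equality.

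Now take any target
$$
f^*=f_0-h+\varphi,\qquad \varphi\in\mathcal F,\quad\|\varphi\|^2<\Delta .
$$
These targets form an open ball in $\mathcal F$. For $\theta\in\mathcal N$, equation (12) gives
$$
\begin{aligned}
L(\theta)-L(\theta_0)&=\|f_\theta-f_0\|^2+2\langle h,f_\theta\rangle-2\langle\varphi,f_\theta-f_0\rangle\\
&\ge\tfrac12\|f_\theta-f_0\|^2+2\sum_j\alpha_jR(\zeta_j)-2\|\varphi\|^2\\
&\ge G(\alpha,\zeta)-2\Delta .
\end{aligned}
$$
Thus $L\ge L(\theta_0)+2\Delta$ on the boundary of $\mathcal N$. Also $L(\theta_0)=\|h-\varphi\|^2\ge\frac9{16}$, so $L\ge\frac7{16}$ throughout $\mathcal N$.

Let $\Omega$ be the path-connected component of $\{L\le L(\theta_0)+\Delta\}$ containing $\theta_0$. It contains a neighborhood of $\theta_0$. It cannot meet the boundary of $\mathcal N$, so $\Omega\subseteq\mathcal N$ and $\inf_\Omega L\ge\frac7{16}$. On the other hand, $p\ge\dim_*$ implies $\min L=0$. Hence $\Omega$ is a spurious valley with nonempty interior. $\square$
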